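\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bpr}{\noindent{\bf Proof }}
\newcommand{\epr}{\rule{0.25cm}{0.25cm}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dOS}{d(\Omega,\cS)}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Tan}{\operatorname{Tan}}
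\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Discrete Time Integrate-and-Fire Networks with Conductance Based $\alpha$ Synapses Have Zero Entropy for All Parameters.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the discrete time Integrate-and-Fire networks with conductance based synapses of Cessac and Vi\'eville, for synaptic profiles that are eventually decaying exponential polynomials, such as the $\alpha$ profile. Their description of the asymptotic dynamics needs hypotheses on the behavior of the orbits near the threshold. We prove a theorem without any such hypothesis. The number of spike blocks of length $n$ grows subexponentially, even when all initial conditions, all past spike histories and a compact set of weights, currents and thresholds are counted together. The bound is uniform in a bounded input which may change at every time step. So, with constant input, the entropy and the box dimension of the $\omega$-limit set vanish for all parameters, including those at the ``edge of chaos''. If this set lies at distance $d>0$ from the threshold, it has at most $d^{-o(1)}$ points, whereas the earlier estimate of the periods was a power of $1/d$. For each bounded input and all thresholds outside a set of Hausdorff dimension zero, the network has finitely many asymptotic responses. Two examples show that a neuron firing at bounded intervals can have an uncountable $\omega$-limit set, contrary to an earlier statement, and that exponential decay of the profiles is not enough for zero entropy.
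\end{abstract}

\pagebreak

How many different spike trains can a deterministic neural network produce? In Integrate-and-Fire (IF) models two mechanisms compete. Leak and reset erase differences between states, while the threshold can turn an arbitrarily small difference into a spike. With conductance based synapses the question is harder, because the reset does not act on the conductances, which keep a trace of every past spike.

Cessac and Vi\'eville (2008) formulated a discrete time model of this kind and studied its $\omega$-limit set $\Omega$. Their first theorem states that $\Omega$ is a finite union of periodic orbits if each neuron either fires within a bounded time or eventually stays away from the threshold. Their second theorem gives this conclusion when the distance $d=\dOS$ from $\Omega$ to the singularity set is positive. They estimate the periods by $d^{-N\log 2/|\log\gamma|}$, for $N$ neurons with mean contraction factor $\gamma$. The set of parameters where $d=0$, which they call the edge of chaos, is not described. They expect it to be the set where the entropy is positive, leave open whether it is non generic, and postpone the case of time dependent inputs. Non genericity is known for the leaky IF model (Cessac, 2008) and for conductances with finite memory (Cessac, 2010).

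These networks are piecewise contractions, a class for which much has been proved. An attractor which avoids the discontinuities consists of finitely many periodic orbits (Catsigeras, Guiraud, Meyroneinc \& Ugalde, 2016). This situation is topologically generic among locally injective maps (Jain \& Liverani, 2024). Gaiv\~ao and Pires (2024) obtain asymptotic periodicity for almost every member of a family, under a transversality condition and a subexponential bound on the number of itineraries. They identify this bound as the difficult hypothesis, and apply their criterion to interval maps and to generic polyhedral partitions. Results valid for \emph{every} parameter are scarcer. With polyhedral partitions, the entropy is zero for piecewise isometries (Buzzi, 2001) and for conformal piecewise affine contractions (Kruglikov \& Rypdal, 2006b). Contraction alone is not sufficient, since there is a planar piecewise affine contraction with positive entropy (Kruglikov \& Rypdal, 2006a). These results do not decide the case of conductance based networks. There the contraction is not conformal, and the firing condition is a transcendental function of the synaptic variables.

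Here we treat all parameters at once, for the $\alpha$ profile and more generally for profiles that are eventually decaying exponential polynomials. Theorem \ref{Tmain} shows that the number of spike blocks is subexponential, uniformly over compact sets of parameters and over bounded inputs that are constant on each time step. With constant input, $\Omega$ therefore always has box dimension zero, and the exponent $N\log2/|\log\gamma|$ can be replaced by any $\varepsilon>0$. It follows that the edge of chaos is non generic (theorem \ref{Tedge}), and that for typical thresholds the finiteness of the asymptotic dynamics extends to time dependent inputs (theorem \ref{Tinput}). The network size and the profiles are fixed throughout, and our constants are not explicit. Dimension zero cannot be strengthened to finiteness. Indeed, proposition \ref{Psturm} shows that the first theorem of Cessac and Vi\'eville does not hold as stated for the $\alpha$ profile.

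Section \ref{Sframe} defines the model. Section \ref{Stheory} states the results and derives them from the counting estimate. Section \ref{Sex} contains the two examples, and section \ref{Sdisc} discusses what remains open. The counting estimate is proved in the appendix.

\section{General framework.}\label{Sframe}

\subsection{Synaptic profiles and parameters.}

There are $N$ neurons. The time step and the membrane capacity are $1$, and the reset potential is $0$. A \emph{firing state} is an element of $\Lambda=\{0,1\}^N$, and a \emph{raster plot} is a sequence of firing states $\omega(t)$. We write $\omega_{[s,t)}=(\omega(s),\dots,\omega(t-1))$, and similarly for other sequences. The indicator of a condition is denoted by $\chi[\,\cdot\,]$.

\begin{definition}\label{Dorder}
A bounded measurable profile $\alpha:[0,\infty)\to[0,\infty)$ has \emph{finite order} if, for some integer $D\ge0$, it coincides on $[D,\infty)$ with a finite sum
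$$\tilde\alpha(s)=\sum_i q_i(s)e^{-\lambda_i s},$$
where the $q_i$ are polynomials and $\operatorname{Re}\lambda_i>0$.
\end{definition}

This covers the $\alpha$ profile $(s/\tau)e^{-s/\tau}$, exponentials, differences of exponentials, their delayed versions, and profiles with bounded support. \emph{Except in section \ref{Sinfinite}, we fix an excitatory profile $\alpha^+$ and an inhibitory profile $\alpha^-$ of finite order}, with a common $D$.

The parameter
$$p=\big(\theta,\ g_L,\ E_L,\ E^+,\ E^-,\ (G^\pm_{kj}),\ (i^{ext}_k)\big)$$
collects the threshold, the leak conductance, the reversal potentials, the synaptic weights and the constant currents. It ranges over a compact box $\cH$ with nonempty interior, on which $g_L\ge g_0>0$ and $G^\pm_{kj}\ge0$. The box is otherwise arbitrary. An \emph{input} is any sequence $u:\Z\to\cI=[-u_{max},u_{max}]^N$ of additional currents. The case of constant input is $u=0$.

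\subsection{Discrete time dynamics.}

For $t\in\Z$ and $s\in[t,t+1)$, the conductances and the current are
\begin{align*}
g_k^\pm(s)&=\sum_{j=1}^N G^\pm_{kj}\sum_{r\le t}\omega_j(r)\,\alpha^\pm(s-r),\qquad g_k(s)=g_L+g_k^+(s)+g_k^-(s),\\
i_k(s)&=g_LE_L+E^+g_k^+(s)+E^-g_k^-(s)+i_k^{ext}+u_k(t).
\end{align*}
Integration of $\dot V_k+g_kV_k=i_k$ over one step produces the coefficients
$$\gamma_k(t)=e^{-\int_t^{t+1}g_k},\qquad J_k(t)=\int_t^{t+1}i_k(s)\,e^{-\int_s^{t+1}g_k}\,ds .$$
The model of Cessac and Vi\'eville (2008) is
\begin{align}
V_k(t+1)&=\gamma_k(t)\,[1-\omega_k(t)]\,V_k(t)+J_k(t),\label{rec}\\
\omega_k(t)&=\chi[V_k(t)\ge\theta].\label{fire}
\end{align}
The profiles decay exponentially, so the $J_k$ are uniformly bounded. Fix $V_{max}$ larger than $1$, than $\max_\cH|\theta|$ and than $\sup|J_k|/(1-e^{-g_0})$. Then (\ref{rec}) preserves $\cM=[-V_{max},V_{max}]^N$, which we equip with the maximum norm.

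A \emph{trajectory started at time $t_0$} is specified by $\V(t_0)\in\cM$ and an arbitrary \emph{history} $(\omega(r))_{r<t_0}$. It obeys (\ref{rec}) and (\ref{fire}) for $t\ge t_0$. It is then also a trajectory started at any later time. The history is \emph{empty} if it contains no spike.

\subsection{Counting spike blocks.}

\begin{definition}
Let $\cL_n(t,u)\subset\Lambda^n$ be the set of blocks $\omega_{[t,t+n)}$ of trajectories started at time $t$ with input $u$, for all $\V(t)\in\cM$, all histories and all $p\in\cH$. The \emph{complexity} is
$$P(n)=\max_u\#\cL_n(0,u).$$
\end{definition}

Shifting the input gives $\#\cL_n(t,u)\le P(n)$ for all $t$. Hence $P(n+l)\le P(n)P(l)$, and the entropy
$$h_*=\lim_{n\to\infty}\frac1n\log P(n)$$
exists. It bounds the topological entropy of the raster plots of every network in $\cH$ with constant input.

\medskip
\noindent\textbf{Remark.} It is essential to allow nonempty histories. For fixed $p$ and $u$ and the empty history, $\omega_{[0,n)}$ is determined by the first firing time of each neuron, so it takes at most $(n+1)^N$ values. This says nothing about the blocks seen at late times, which can be exponentially many (section \ref{Sinfinite}).

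\section{Theoretical analysis of the dynamics.}\label{Stheory}

\subsection{The general picture.}

We first describe the argument informally.

\textbf{Fading memory.} The last $n$ firing states determine the potentials up to an exponentially small error. The distant past therefore matters only when a potential is very close to $\theta$. At the edge of chaos this may happen at a positive fraction of the times, so contraction does not settle the question.

\textbf{Linear synapses.} The conductances are read from a finite dimensional vector, which evolves by affine maps sharing one linear part $A$. The effect of the distant past at time $t$ is of the form $A^ty$, with a single unknown vector $y$.

\textbf{Tame geometry.} The firing conditions are analytic inequalities. A list of $O(n)$ questions of this kind about $(y,p)$, \emph{fixed in advance}, has only polynomially many possible answers. The difficulty is that the network chooses each question according to the previous answers.

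\textbf{Flatness.} Given its remote past, the synaptic vector lies on countably many parallel affine subspaces, inside which it charges no subanalytic set of smaller dimension. On these subspaces the questions can be moved to a grid fixed in advance, and few answers change. So $O(\log n)$ bits suffice to predict most of $n$ consecutive firing states.

\subsection{Phase space contraction.}

For $w\in\Lambda^n$, let $\vv(w)=\vv(w;t,p,u)$ be the vector obtained at time $t+n$ from (\ref{rec}), starting from $\V(t)=0$ with the empty history, when $\omega_{[t,t+n)}=w$ is imposed in place of (\ref{fire}). It is continuous in $p$ and does not depend on $\theta$. If $u=0$, it does not depend on $t$ either.

\begin{proposition}\label{Pfade}
There are $C_0>0$ and $\rho\in(0,1)$ such that, for all $p\in\cH$ and all inputs, every trajectory started at time $t$ satisfies
$$\|\V(t+n)-\vv(\omega_{[t,t+n)})\|\le C_0\rho^n,\qquad n\ge1 .$$
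\end{proposition}

\bpr
Choose $\lambda\in[e^{-g_0},1)$ with $\alpha^\pm(s)\le C\lambda^s$. On $[t+l,t+l+1)$ the conductances in the two computations differ by $O(\lambda^l)$, and so do $\gamma_k$ and $J_k$. The distance $\delta_l$ between the two potentials at time $t+l$ thus satisfies $\delta_{l+1}\le\lambda\delta_l+C'\lambda^l$. Hence $\delta_n=O(n\lambda^n)$, and we take $\rho=\sqrt\lambda$.
\epr

\subsection{The synaptic state.}

Given $R\ge1$, let $\cJ$ be the finite set of pairs $(k,w)$ such that $w\in\Lambda^{R+D}$ and neuron $k$ fires in at least one of the last $R$ states of $w$.

\begin{proposition}\label{Plin}
There are an invertible $m\times m$ real matrix $A$ with spectral radius less than $1$, and a map $b:\Lambda\to\R^m$ with $b(0)=0$, both independent of $p$ and $u$, with the following property. Set
$$X(t)=\sum_{r\ge1}A^{r-1}b(\omega(t-r)),\quad\text{so that}\quad X(t+1)=AX(t)+b(\omega(t)).$$
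For each $R$ and each $(k,w)\in\cJ$ there is a function $\Phi_{k,w}$, real analytic on the whole space of its arguments, such that
\begin{equation}\label{Phi}
V_k(t)-\theta=\Phi_{k,w}\big(X(t),p,u_{[t-R,t)}\big)
\end{equation}
for every trajectory started at time $t-R$ with $\omega_{[t-R-D,t)}=w$.
\end{proposition}

\bpr
Let $\cW$ be the real vector space spanned by $e^{-s}$ and the translates of $\tilde\alpha^+$ and $\tilde\alpha^-$. It is finite dimensional, and the eigenvalues of $\phi\mapsto\phi(\cdot+1)$ on $\cW$ are among $e^{-1}$ and the $e^{-\lambda_i}$. Identify $\cW^{2N}$ with $\R^m$. Let $A$ act by this translation on each factor, and set $b(a)=(a_j\tilde\alpha^\pm(\cdot+1))_{j,\pm}$. For $0\le s<1$,
\begin{align*}
\sum_{r\ge0}\omega_j(t-r)\alpha^\pm(r+s)={}&X_j^\pm(t)(s)+\omega_j(t)\alpha^\pm(s)\\
&+\sum_{r=1}^D\omega_j(t-r)(\alpha^\pm-\tilde\alpha^\pm)(r+s).
\end{align*}
Fix $w$. Since $A$ is invertible, each $X(r)$ with $t-R\le r<t$ is an affine function of $X(t)$. So on $[t-R,t)$ the conductances and currents are polynomials in $(X(t),p,u_{[t-R,t)})$, with coefficients that are bounded functions of time. It follows that $\gamma_k(r)$ and $J_k(r)$ extend to entire functions of these variables. Finally, if $t'\ge t-R$ is the last firing time of neuron $k$ before $t$, then
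$$V_k(t)=\sum_{r=t'}^{t-1}J_k(r)\prod_{r<r'<t}\gamma_k(r').$$
This gives (\ref{Phi}).
\epr

\subsection{Asymptotic dynamics.}

Let $u=0$. The $\omega$-limit set $\Omega=\Omega(p)$ is the set of all accumulation points of $\V(t)$, as $t\to\infty$, along trajectories with empty history.\footnote{The theorems and their proofs are unchanged if all histories are allowed in this definition.} Its distance to the singularity set $\cS=\{\V:\ V_k=\theta\text{ for some }k\}$ is\footnote{Cessac and Vi\'eville also take an infimum along the orbits in $\Omega$. By item 3 of theorem \ref{Tmain}, this gives the same number.}
$$\dOS=\inf_{\V\in\Omega}\min_k|V_k-\theta| .$$
Below, constants may depend on $N$, $\alpha^\pm$, $\cH$, $u_{max}$ and $V_{max}$, but not on $p$ or $u$.

\begin{theorem}\label{Tmain}
Assume that $\alpha^+$ and $\alpha^-$ have finite order. For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that the following hold.
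\begin{enumerate}
\item $P(n)\le C_\varepsilon e^{\varepsilon n}$ for all $n$. Thus $h_*=0$.
\item If $u=0$, then for every $p\in\cH$ and $0<r\le1$ the set $\Omega$ is covered by at most $C_\varepsilon r^{-\varepsilon}$ balls of radius $r$. Thus $\Omega$ has box dimension zero.
\item If $u=0$ and $\dOS>0$, then $\Omega$ is a finite union of periodic orbits, and the sum of their periods is at most $C_\varepsilon\,\dOS^{-\varepsilon}$.
\end{enumerate}
\end{theorem}

Item 1 is proved in appendix \ref{Amain}. The other items, and theorem \ref{Tedge}, follow from it by covering arguments of a familiar kind (compare Catsigeras et al., 2016; Gaiv\~ao \& Pires, 2024).

\medskip
\bpr of items 2 and 3.
Let $n(r)$ be the least positive integer $n$ with $C_0\rho^n\le r$. By item 1, after changing the constant,
\begin{equation}\label{Pr}
P(n(r))\le C_\varepsilon r^{-\varepsilon},\qquad 0<r\le V_{max}.
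\end{equation}
By proposition \ref{Pfade}, the closed balls of radius $r$ centered at the points $\vv(w)$, $w\in\cL_{n(r)}(0,0)$, cover $\Omega$. This proves item 2.

Now let $d=\dOS>0$ and $n=n(d/2)$. On each trajectory with empty history, $|V_k(t)-\theta|>d/2$ for all $k$ and all large $t$. Consider two such late times, on the same trajectory or on different ones, preceded by the same block of length $n$. The two potentials differ by at most $d$, so they have the same firing state. Hence the successive blocks of length $n$ eventually follow a single map, defined on a subset of $\cL_n(0,0)$ and common to all trajectories. All raster plots are therefore eventually periodic, and the cycles of this map have total length at most $P(n)$.

By proposition \ref{Pfade}, $\V(t)$ converges along each residue class modulo the period, and the limit depends only on the cycle and the phase. These limits satisfy (\ref{rec}) with the periodic history. They also satisfy (\ref{fire}), because they are not in $\cS$. So they form periodic orbits whose union is $\Omega$, and (\ref{Pr}) gives the bound.
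\epr

\subsection{Edge of chaos.}

For $u=0$, the edge of chaos is $\cE=\{p\in\cH:\ \dOS=0\}$. It can be nonempty (section \ref{Ssturm}), but by theorem \ref{Tmain} it carries no entropy. It is also very thin.

\begin{theorem}\label{Tedge}
Assume that $\alpha^\pm$ have finite order and that $u=0$. Fix all parameters except $\theta$. For $\varepsilon>0$ and $0<r\le1$, the set of thresholds with $\dOS\le r$ is covered by at most $C_\varepsilon r^{-\varepsilon}$ intervals of length $r$. Moreover, $\cE$ is contained in a closed subset of $\cH$ of Lebesgue measure zero. In particular it is nowhere dense.
\end{theorem}

\bpr
By the covering of $\Omega$ above, $\dOS\le r$ implies that $p$ belongs to
$$\cE_r=\big\{p\in\cH:\ |\theta-v_k(w)|\le2r\text{ for some }k\text{ and some }w\in\cL_{n(r)}(0,0)\big\}.$$
The set $\cL_{n(r)}(0,0)$ does not depend on $p$, so $\cE_r$ is closed. Since $\vv(w)$ does not depend on $\theta$, each section of $\cE_r$ in the direction of $\theta$ is covered by $4NP(n(r))$ intervals of length $r$. Now (\ref{Pr}) gives the first claim, and Fubini's theorem shows that $\bigcap_r\cE_r\supset\cE$ has measure zero.
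\epr

\subsection{Time dependent inputs.}

With an arbitrary input one cannot expect periodic orbits, but one can still count asymptotic behaviors. Fix $u$ and all parameters except $\theta$, which ranges over the corresponding side $\Theta$ of $\cH$.

\begin{definition}
Two trajectories, possibly started at different times, give the same \emph{response} if their raster plots coincide from some time on.
\end{definition}

In this case their potentials approach each other exponentially fast, by proposition \ref{Pfade}. Let $Q(t,\theta)\le\infty$ be the number of distinct infinite raster plots $(\omega(r))_{r\ge t}$ of trajectories started at time $t$, over all initial potentials and all histories. Set $Q_*(\theta)=\liminf_{t\to\infty}Q(t,\theta)$.

\begin{theorem}\label{Tinput}
Assume that $\alpha^\pm$ have finite order, and let $u:\Z\to\cI$ be any input.
\begin{enumerate}
\item There are at most $Q_*(\theta)$ responses. The set of thresholds where $Q_*=\infty$, which depends on $u$ and on the other parameters, has Hausdorff dimension zero.
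\item For every $a\ge1$, the integrals $\int_\Theta Q(t,\theta)^a\,d\theta$ and $\int_\Theta Q_*(\theta)^a\,d\theta$ are bounded by a constant independent of $t$, of $u$ and of the other parameters in $\cH$.
\item If $u=0$ and $Q_*(\theta)<\infty$, then $\#\Omega\le Q_*(\theta)$. Every raster plot is then eventually periodic, with transient plus period at most $Q_*(\theta)$.
\end{enumerate}
\end{theorem}

\bpr
The triples (threshold, initial potential, history) producing a given finite block form a locally closed subset of a compact metric space. The projection of this subset on $\Theta$ is $\sigma$-compact. As $Q(t,\theta)$ is the supremum over $n$ of the number of blocks of length $n$ produced, it is a Borel function of $\theta$.

Let $\Theta_n$ be the set of $\theta$ such that $|\theta-v_k(w)|\le C_0\rho^l$ for some $k$, some $l\ge n$ and some $w\in\cL_l(t,u)$. If $\theta\notin\Theta_n$, proposition \ref{Pfade} shows that $\omega_{[t,t+l)}$ determines $\omega(t+l)$ for all $l\ge n$. Hence $Q(t,\theta)\le P(n)$.

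Let $\mu$ be a finite measure on $\Theta$ giving mass at most $cr^s$ to each interval of length $r$, where $s>0$. By theorem \ref{Tmain},
$$\mu\{Q(t,\cdot)>P(n)\}\le\sum_{l\ge n}cNP(l)(2C_0\rho^l)^s\le C\rho^{sn/2}.$$
By theorem \ref{Tmain} again,
$$\int Q(t,\theta)^a\,d\mu\le P(1)^a\mu(\Theta)+C\sum_{n\ge1}P(n+1)^a\rho^{sn/2}<\infty .$$
Fatou's lemma gives the same bound for $Q_*$. Taking for $\mu$ the Lebesgue measure proves item 2. If $\{Q_*=\infty\}$ had positive Hausdorff dimension, it would carry a nonzero measure $\mu$ of this type, by Frostman's lemma (Mattila, 1995, theorem 8.8). This contradicts the bound. Moreover, $q$ trajectories with different responses have $q$ different raster plots from any sufficiently late time $t$ on, so $q\le Q_*$. This proves item 1.

If $u=0$, then $Q(t,\theta)=Q_*(\theta)$ for all $t$, and the shift maps the set of $Q_*(\theta)$ raster plots into itself. This bounds transients and periods. By proposition \ref{Pfade}, each periodic element of this set accounts for at most one point of $\Omega$, and every point of $\Omega$ arises in this way.
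\epr

\section{Two examples.}\label{Sex}

In this section $\alpha(s)=(s/\tau)e^{-s/\tau}$, the constants $\tau,g_L>0$ are arbitrary, $E_L=E^-=0$, $E^+=1$ and $u=0$.

\subsection{An uncountable $\omega$-limit set.}\label{Ssturm}

The mechanism is the irrational rotation known for the neuron of Nagumo and Sato (1972) and for contractions with two pieces (Gambaudo \& Tresser, 1988). We check that it survives the reset.

\begin{proposition}\label{Psturm}
Take $N=1$, $\alpha^-=\alpha$, $G^+=0$ and $i^{ext}=g_L$. There are $G^->0$, $\theta\in(0,1)$ and an integer $K$ with the following property. For every $V(0)\in\cM$ and the empty history, the neuron fires within a time independent of $V(0)$, all interspike intervals equal $K$ or $K+1$, and $V(t)$ has uncountably many accumulation points.
\end{proposition}

\bpr
Choose an integer $K\ge\max(2,\tau)$ with $\sum_{i\ge0}(1+i+1/K)e^{-(1+iK)/\tau}<1$. This is possible because the sum tends to $e^{-1/\tau}$ as $K\to\infty$. Then $\alpha$ decreases on $[K,\infty)$, and
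\begin{equation}\label{dom}
\sum_{i\ge0}\alpha(x+1+iK)<\alpha(x),\qquad x\ge K.
\end{equation}

At a firing time, write the previous interspike intervals, most recent first, as $K+\sigma_1,K+\sigma_2,\dots$ We consider sequences $\sigma$ of symbols $0,1$, either infinite or completed by $\infty,\infty,\dots$ when there is no earlier spike. We order them lexicographically. Put $t_0=0$, $t_i=\sum_{l\le i}(K+\sigma_l)$ and $\alpha(\infty)=0$. Up to the next spike, the potential $j$ steps later is
$$v_j(\sigma)=g_L\int_0^je^{-\int_s^jg^\sigma}ds,\qquad g^\sigma(s)=g_L+G^-\sum_{i\ge0}\alpha(s+t_i).$$
If $\sigma<\sigma'$ first differ at index $i$, then (\ref{dom}) with $x=s+t_i$ gives $g^\sigma(s)>g^{\sigma'}(s)$. Hence $v_K$ is strictly increasing. Take $G^-$ so small that, for all $\sigma$,
\begin{equation}\label{sand}
1-e^{-g_L(j-1)}<v_j(\sigma)\le1-e^{-g_Lj},\qquad 1\le j\le K+1 .
\end{equation}

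Fix an irrational $\varrho\in(0,1)$. For $x\in[0,1)$ define the sequence $\pi(x)$ by
$$\pi(x)_j=\lfloor x+j\varrho\rfloor-\lfloor x+(j-1)\varrho\rfloor .$$
Its partial sums are $\lfloor x+j\varrho\rfloor$, so $\pi$ is strictly increasing. Moreover,
$$\pi(x-\varrho)=(0,\pi(x))\ \text{ if }x\ge\varrho,\qquad \pi(x+1-\varrho)=(1,\pi(x))\ \text{ if }x<\varrho .$$
Set $\theta=v_K(\pi(\varrho))$. Before the first spike the potential relaxes exponentially towards $1>\theta$, so the first spike occurs within a uniform time. Afterwards, by (\ref{sand}), the next interval is $K+a$ with $a=\chi[\sigma<\pi(\varrho)]$, and $\sigma$ is replaced by $(a,\sigma)$.

Let $\phi(\sigma)=\sup(\{0\}\cup\{x:\pi(x)\le\sigma\})$. The two identities for $\pi$ give
$$\phi((a,\sigma))=\phi(\sigma)-\varrho+a .$$
The successive values of $\phi$ are therefore dense in $[0,1]$. For $0<x<x'<1$ we thus have $\pi(x)\le\sigma\le\pi(x')$ at infinitely many spikes. So $V(t)$ accumulates somewhere in $[f(x),f(x')]$, where $f=v_K\circ\pi$. Letting $x'\downarrow x$, we see that $f(x)$ is an accumulation point whenever $f$ is continuous at $x$. As $f$ is strictly increasing, these points are uncountably many.
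\epr

This network satisfies hypothesis 1 of the first theorem of Cessac and Vi\'eville (2008), but not its conclusion. The proof given there treats the dynamics as the iteration of a map of $\cM$, whereas the conductances still depend on the history after every neuron has been reset. The periodicity asserted in their second theorem does hold, by item 3 of theorem \ref{Tmain}. In particular, the example lies at the edge of chaos.

\subsection{Positive entropy for profiles of infinite order.}\label{Sinfinite}

\begin{proposition}
There are piecewise analytic profiles with $0\le\alpha^\pm\le\alpha$, and a network of two neurons, for which a single raster plot contains at least $2^{\lfloor n/2\rfloor}$ blocks of length $n$, for every $n$.
\end{proposition}

\bpr
Choose signs $c_0=+,c_1,c_2,\dots$ without two consecutive minus signs, such that every finite word with this property occurs. Set $\alpha^\pm(s)=\alpha(s)\chi[c_{\lfloor s\rfloor}=\pm]$. Take $G^\pm_{21}=1$, all other weights zero, $i^{ext}=(0,g_L)$ and $\theta=1-e^{-g_L}$. Start from $\V(0)=(\theta,0)$ with the empty history.

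Neuron 1 fires only at time $0$, and $V_2\ge0$ at all times. If $c_t=+$, then $J_2(t)=1-\gamma_2(t)>\theta$, so neuron 2 fires at time $t+1$. If $c_t=-$, then $c_{t-1}=+$, so neuron 2 fires at time $t$ and $V_2(t+1)=J_2(t)<\theta$. Hence $\omega_2(t+1)=\chi[c_t=+]$.
\epr

Proposition \ref{Pfade} holds for these profiles. So theorem \ref{Tmain} is not a consequence of exponentially fading memory.

\section{Discussion}\label{Sdisc}

For profiles of finite order, no tuning of the weights, currents or threshold gives the network a positive entropy. The edge of chaos supports aperiodic behavior, but of subexponential complexity. Under a time dependent input, a set of $L$ input blocks of length $n$ produces at most $LP(n)$ spike blocks. In this sense the entropy of the output never exceeds that of the input. When the input is constant and the threshold is drawn uniformly, theorem \ref{Tinput} shows that periods, transients and the number of attractors have finite moments of every order.

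These statements concern a fixed network size and a fixed time step. They are compatible with very long irregular transients in simulations, because we have no control on how $C_\varepsilon$ depends on these two quantities. The proof uses compactness and gives no rate. We do not know whether $P(n)$ is bounded by a polynomial.

The proof also uses that the matrix $A$ does not depend on the firing state. This fails for saturating or depressing synapses. In view of the example of Kruglikov and Rypdal (2006a), it would be interesting to know whether such synapses can create entropy.

\appendix
\section{Appendix.}

\subsection{Definable sets.}

\emph{Definable} means definable, with real parameters, in the o-minimal structure $\R_{an}$ of globally subanalytic sets. This class contains the semialgebraic sets and the sets $\{x\in B:f(x)\ge0\}$, where $B$ is a compact box and $f$ is analytic near $B$. It is stable under Boolean operations, products and projections, hence under first order formulas. A \emph{definable family} is the family of fibers $Y_c=\{x:(x,c)\in Y\}$ of one definable set, with $c$ in a definable set. Linear and affine subspaces are regarded as parameters through their orthogonal projections. We put $\dim\emptyset=-1$, and use the following published facts.

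\begin{itemize}
\item[(O1)] A definable set $Y$ is Borel, and is a finite union of connected $C^1$ submanifolds. Let $\Reg Y$ be the set of points of $Y$ near which it is a $C^1$ submanifold of dimension $\dim Y$. If $Y\neq\emptyset$, then $\overline Y\setminus Y$ and $Y\setminus\Reg Y$ have dimension less than $\dim Y$. If $Y$ lies in an affine subspace $F$, its relative boundary $\partial_FY$ has dimension less than $\dim F$. In a definable family, $\dim Y_c$, $\Reg Y_c$ and the tangent spaces $\Tan(Y_c,x)$ depend definably on the parameters, and the finite members have bounded cardinality (van den Dries, 1998; van den Dries \& Miller, 1996).

\item[(O2)] For each definable family there is $C$ such that, for any $n$ members $Y_{c_1},\dots,Y_{c_n}$, the vector $(\chi[x\in Y_{c_i}])_{i\le n}$ takes at most $(n+1)^C$ values as $x$ varies. This is the Vapnik--Chervonenkis property (van den Dries, 1998, chapter 5).

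\item[(O3)] For a definable family of nonempty compact subsets of a fixed ball, the closure of the family in the Hausdorff metric is again a definable family (Lion \& Speissegger, 2004).
\end{itemize}

In (O3), if all members $Z_c$ have dimension less than $r$, then so does every limit $Z$. Indeed, by definable choice there is a definable map $c(s)$, $0<s<1$, such that $Z_{c(s)}$ is within Hausdorff distance $s$ of $Z$. The set $Y=\{(x,s):x\in Z_{c(s)}\}$ has dimension at most $r$, and $Z\times\{0\}\subset\overline Y\setminus Y$.

We write $H$ for Shannon entropy and $I$ for mutual information, with natural logarithms. For the inequalities of Pinsker and Fano, see Cover and Thomas (2006).

\subsection{Proof of theorem \ref{Tmain}, item 1.}\label{Amain}

Let $\cB=\prod_{n\ge1}\{\cL_n(0,u):u\text{ an input}\}$. This is a product of finite sets, hence a compact metrizable space. On $(\cB\times\Lambda)^\Z$, denote the coordinates by $(\beta_t,\omega_t)$, the $n$-th component of $\beta_t$ by $\beta_t(n)$, and the shift by $T$. With $\beta=(\beta_t)_{t\in\Z}$, and with $A$ and $b$ as in proposition \ref{Plin}, set
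$$\cG_t=\sigma(\beta,\ \omega_s:s<t),\qquad\cT=\bigcap_{t\in\Z}\cG_t,\qquad\xi_t=\sum_{r\ge1}A^{r-1}b(\omega_{t-r}).$$
The $\sigma$-field $\cT$ is shift invariant, and $\xi_t$ is $\cG_t$-measurable. We need two lemmas, which are proved afterwards.

\begin{lemma}\label{Lstat}
There is a shift invariant probability $\Pb$ such that $H(\omega_0\mid\cG_0)\ge h_*$ and, almost surely, $\omega_{[0,n)}\in\beta_0(n)$ for all $n$.
\end{lemma}

\begin{lemma}\label{Lflat}
Let $\Pb$ be shift invariant, and let $\nu$ be the conditional law of $\xi_0$ given $\cT$. There are a $\cT$-measurable integer $\kappa$ and $\cT$-measurable affine subspaces $F_1,F_2,\dots$ of $\R^m$, all of dimension $\kappa$, such that:
\begin{enumerate}
\item[(i)] almost surely, $\xi_0\in\bigcup_iF_i$;
\item[(ii)] for each definable family $(Z_c)$ in $\R^m$, almost surely, $\nu(Z_c)=0$ for all $c$ with $\dim Z_c<\kappa$.
\end{enumerate}
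\end{lemma}

\bpr of item 1.
Take $\Pb$ from lemma \ref{Lstat}. We show that $h=H(\omega_0\mid\cG_0)$ is zero. The argument involves integers $R,M,\ell$ and $\ell'\ge\ell$. They stay fixed while $n\to\infty$, and will be chosen at the end in this order.

\medskip
\textbf{Step 1: neighborhoods of boundaries have small mass.}
Let $B\subset\R^m$ be a compact cube containing all sums $\sum_{r\ge1}A^{r-1}b(a_r)$ with $a_r\in\Lambda$. Let $B'$ be a closed ball containing its $1$-neighborhood. For $j\in\cJ$, the set
$$S_j=\{(x,p,\bar u)\in B\times\cH\times\cI^R:\ \Phi_j(x,p,\bar u)\ge0\}$$
is definable. For an affine subspace $F$ and $z\in\R^m$, put
$$U(F,j,z,p,\bar u)=\{x\in F:\ (x+z,p,\bar u)\in S_j\}.$$
Let $\cZ_r$ be the family of all nonempty sets $B'\cap\partial_FU(F,j,z,p,\bar u)$ with $\dim F=r$. It is a definable family of compact sets of dimension less than $r$. Define
$$\psi(\eta)=\sup_{Z\in\cZ_\kappa}\nu\{x:\dist(x,Z)<3\eta\},$$
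with $\sup\emptyset=0$. This is a random variable, because for fixed $\kappa$ it is a lower semicontinuous function of $\nu$. We claim that
\begin{equation}\label{psi}
\lim_{\eta\to0}\Eb\,\psi(\eta)=0 .
\end{equation}
Suppose that $\psi(\eta)$ does not tend to $0$ at some sample point. Then there are $\eta_i\to0$ and $Z_i\in\cZ_\kappa$ whose $3\eta_i$-neighborhoods have $\nu$-mass bounded below. A subsequence of $(Z_i)$ has a Hausdorff limit $Z$, and then $\nu(Z)>0$ and $\dim Z<\kappa$. By (O3), we may apply lemma \ref{Lflat}(ii) to the closures of the finitely many families $\cZ_r$. So such sample points form a null set, and dominated convergence gives (\ref{psi}). Note that $\psi$ depends on $R$, but not on $M,\ell,\ell'$ or $n$.

\medskip
\textbf{Step 2: a short message.}
For each possible value of $\beta_0(n)$, fix an input $u$ such that this value is $\cL_n(0,u)$. For each block in it, fix a parameter $p$ and a trajectory producing this block under $u$. Since $\omega_{[0,n)}\in\beta_0(n)$, we obtain a random input $u$, which is $\cG_0$-measurable, a random parameter $p$, and a random trajectory whose block on $[0,n)$ is $\omega_{[0,n)}$. Its synaptic state obeys the same recursion as $\xi_t$. Therefore
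\begin{equation}\label{Xy}
X(t)=\xi_t+A^ty\quad(0\le t\le n),\qquad y=X(0)-\xi_0 .
\end{equation}

Let $\hat\xi_t=\sum_{r=1}^\ell A^{r-1}b(\omega_{t-r})$. It takes its values in a fixed finite set $\Gamma\subset B$. We have $|\xi_t-\hat\xi_t|\le\eta$ for a deterministic $\eta=\eta_\ell>0$ which tends to $0$ as $\ell\to\infty$. We take $\ell$ so large that $\eta\le1$.

Put $t_1=\max(R+D,\ell')$. For $t_1\le t<n$, $i\le M$ and $j\in\cJ$, set
$$F_{ti}=F_i\circ T^t,\qquad U_{tij}=U\big(F_{ti},j,A^ty,p,u_{[t-R,t)}\big).$$
The \emph{message} $\Sigma$ records two bits for each such $(t,i,j)$ and each $x\in\Gamma$. The first says whether the closed ball of center $x$ and radius $\eta$ meets $U_{tij}$. The second says whether this ball meets $F_{ti}\setminus U_{tij}$.

Each bit tells whether $(y,p)$ belongs to a member of one definable family, which does not depend on $n$. The member is specified by the type of the bit and by
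$$\big(F_{ti},\ j,\ A^t,\ u_{[t-R,t)},\ x,\ \eta\big),$$
where $A^t$ is simply a point in the space of matrices. These data are $\cG_0$-measurable, and there are $O(n)$ bits. By (O2), given $\cG_0$, the message has at most polynomially many possible values. Hence
\begin{equation}\label{short}
H(\Sigma\mid\cG_0)=O(\log n).
\end{equation}

\medskip
\textbf{Step 3: a predictor.}
For $t_1\le t<n$, we predict the $k$-th entry of $\omega_t$ from $\cG_t$ and $\Sigma$. If neuron $k$ has not fired in $[t-R,t)$, or if $\xi_t\notin\bigcup_{i\le M}F_{ti}$, we predict $0$. Otherwise let $j=(k,\omega_{[t-R-D,t)})$, and let $i$ be the first index with $\xi_t\in F_{ti}$. We predict $1$ exactly when the closed ball of center $\hat\xi_t$ and radius $\eta$ meets $U_{tij}$.

In this last case, (\ref{Phi}) and (\ref{Xy}) show that the neuron fires if and only if $\xi_t\in U_{tij}$. Let $\Delta_t\subset\Gamma$ be the set of points for which both bits are positive for some $(i,j)$. It is a function of $\Sigma$. Since the ball contains $\xi_t$, an error in this case implies $\hat\xi_t\in\Delta_t$.

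The event that neuron $k$ fires at time $t$ but not in $[t-R,t)$ has probability at most $1/(R+1)$, because its translates at $R+1$ consecutive times are disjoint. So the probability $\epsilon_t$ of mispredicting $\omega_t$ satisfies
\begin{equation}\label{err}
\epsilon_t\le\frac N{R+1}+\Pb\Big(\xi_0\notin\bigcup_{i\le M}F_i\Big)+\Pb(\hat\xi_t\in\Delta_t).
\end{equation}

\medskip
\textbf{Step 4: the last term is small on average.}
Let $x\in\Delta_t$. For some $(i,j)$, the intersection of $F_{ti}$ with the ball around $x$ is convex and meets both $U_{tij}$ and its complement. So $x$ is within distance $\eta$ of $B'\cap\partial_{F_{ti}}U_{tij}$, which is a member of $\cZ_{\kappa\circ T^t}$.

Let $\hat\nu_t$ be the conditional law of $\hat\xi_t$ given $\cT$. The conditional law of $\xi_t$ is $\nu\circ T^t$. Almost surely, for every $\Delta\subset\Gamma$, the number $\hat\nu_t(\Delta)$ is at most the mass which $\nu\circ T^t$ gives to the closed $\eta$-neighborhood of $\Delta$. Therefore
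$$\hat\nu_t(\Delta_t)\le M\,\#\cJ\cdot\psi(\eta)\circ T^t .$$
Now compare, given $\cT$, the joint law of $(\hat\xi_t,\Delta_t)$ with the product of its marginals. The inequalities of Pinsker and Jensen give
\begin{equation}\label{pinsker}
\Pb(\hat\xi_t\in\Delta_t)\le M\,\#\cJ\cdot\Eb\,\psi(\eta)+\sqrt{\tfrac12 I(\hat\xi_t;\Delta_t\mid\cT)} .
\end{equation}

Put $W_t=\omega_{[t-\ell,t)}$ and
$$\zeta(\ell,\ell')=H(W_t\mid\cT)-H(W_t\mid\cG_{t-\ell'}).$$
This number does not depend on $t$. For fixed $\ell$, it tends to $0$ as $\ell'\to\infty$, by the reverse martingale theorem. Since $\hat\xi_t$ is a function of $W_t$, and $W_t$ is $\cG_t$-measurable,
\begin{align*}
I(\hat\xi_t;\Delta_t\mid\cT)&\le H(W_t\mid\cT)-H(W_t\mid\cG_{t-\ell'},\Sigma)\\
&=\zeta(\ell,\ell')+I(W_t;\Sigma\mid\cG_{t-\ell'})\\
&\le\zeta(\ell,\ell')+H(\Sigma\mid\cG_{t-\ell'})-H(\Sigma\mid\cG_t).
\end{align*}
Summed over $t_1\le t<n$, the last difference telescopes to at most $\ell'H(\Sigma\mid\cG_0)$, which is $O(\log n)$ by (\ref{short}). Let $\bar\epsilon_n$ be the average of $\epsilon_t$ over these times. From (\ref{err}), (\ref{pinsker}) and the concavity of the square root,
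\begin{equation}\label{final}
\begin{split}
\limsup_{n\to\infty}\bar\epsilon_n\le{}&\frac N{R+1}+\Pb\Big(\xi_0\notin\bigcup_{i\le M}F_i\Big)\\
&+M\,\#\cJ\cdot\Eb\,\psi(\eta_\ell)+\sqrt{\zeta(\ell,\ell')/2}.
\end{split}
\end{equation}

\medskip
\textbf{Step 5: conclusion.}
Let $f(x)=-x\log x-(1-x)\log(1-x)+xN\log2$. This function is continuous and concave on $[0,1]$, and $f(0)=0$. The chain rule and Fano's inequality give
\begin{align*}
nh=H(\omega_{[0,n)}\mid\cG_0)&\le H(\Sigma\mid\cG_0)+\sum_{t=0}^{n-1}H(\omega_t\mid\cG_t,\Sigma)\\
&\le O(\log n)+t_1N\log2+nf(\bar\epsilon_n).
\end{align*}
Choose successively $R$, $M$, $\ell$ and $\ell'$ large. By lemma \ref{Lflat}(i) and (\ref{psi}), the four terms in (\ref{final}) become arbitrarily small. Hence $h=0$, and $h_*=0$ by lemma \ref{Lstat}.
\epr

\bpr of lemma \ref{Lstat}.
We follow Misiurewicz's proof of the variational principle (see Walters, 1982), conditionally on $\beta$. For each $n$, choose an input $u^n$ with $\#\cL_n(0,u^n)=P(n)$. Define a probability $\mu_n$ as follows. The sequence $\beta$ is deterministic, with $\beta_t(l)=\cL_l(t,u^n)$. The block $\omega_{[0,n)}$ is uniform on $\cL_n(0,u^n)$, and $\omega_t=0$ at the other times. Let $\Pb$ be a weak limit point of $\bar\mu_n=\frac1n\sum_{t=0}^{n-1}T^t_*\mu_n$. It is shift invariant.

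The event $\{\omega_{[0,l)}\in\beta_0(l)\}$ is open and closed. It has $\bar\mu_n$-probability at least $1-l/n$, because trajectories can be restarted at later times. So it has $\Pb$-probability $1$.

Let $\mathcal Q$ be a finite partition into open and closed sets depending only on $\beta$. Conditional entropy is concave in the measure, and $\mathcal Q$ is trivial under each $T^t_*\mu_n$. Hence
$$H_{\bar\mu_n}(\omega_{[0,l)}\mid\mathcal Q)\ge\frac1n\sum_{t=0}^{n-1}H_{\mu_n}(\omega_{[t,t+l)})\ge\frac{l\log P(n)-l^2N\log2}{n}.$$
For the last inequality, group the times by their residue modulo $l$. The blocks of each group cover $[0,n)$, except for fewer than $l$ sites. Passing to the limit in $n$ and then refining $\mathcal Q$, we get $H(\omega_{[0,l)}\mid\beta)\ge lh_*$ under $\Pb$. Finally, $\frac1lH(\omega_{[0,l)}\mid\beta)\to H(\omega_0\mid\cG_0)$, by the chain rule and the martingale theorem.
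\epr

\bpr of lemma \ref{Lflat}.
We consider sets of least dimension containing $\xi_0$, and show that they are flat. This idea comes from the study of self-similar sets lying on submanifolds (Mattila, 1982). See also Fox, Kwan and Spink (2021) for independent sums and o-minimal sets. Here the symbols form an arbitrary stationary process, and we work relative to $\cT$.

\medskip
\textbf{Least dimension.}
Call \emph{tail set} a random set $Y_c\subset\R^m$, where $(Y_c)$ is a deterministic definable family and $c$ is a $\cT$-measurable random vector. Tail sets are stable under first order constructions and under composition with $T^{\pm1}$.

For a tail set $Y$, let $\kappa_Y=\dim Y$ if $\xi_0\in Y$, and $\kappa_Y=m$ otherwise. The essential infimum of a family of random variables is attained on a countable subfamily. So there are tail sets $Y_1=\R^m,Y_2,\dots$ such that $\kappa=\min_i\kappa_{Y_i}$ satisfies, for every tail set $Y$,
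\begin{equation}\label{min}
\Pb(\xi_0\in Y,\ \dim Y<\kappa)=0 .
\end{equation}
Say that $Y$ is \emph{minimal} at a sample point if $\xi_0\in Y$ and $\dim Y=\kappa$ there. At every sample point some $Y_i$ is minimal.

\medskip
\textbf{The tangent space.}
Applying (\ref{min}) to $Y\setminus\Reg Y$ shows that $\xi_0\in\Reg Y$ almost surely where $Y$ is minimal. Where $Y$ and $Y'$ are both minimal, so is $Y\cup Y'$. Near $\xi_0$ these three sets are then manifolds of the same dimension, and the third contains the other two. Hence $\Tan(Y,\xi_0)=\Tan(Y',\xi_0)$ almost surely on this event.

Define $L=\Tan(Y_i,\xi_0)$, where $Y_i$ is the first minimal set in the list. Then $L$ is $\cG_0$-measurable and has dimension $\kappa$. For every tail set $Y$,
\begin{equation}\label{tan}
L=\Tan(Y,\xi_0)\quad\text{almost surely where $Y$ is minimal.}
\end{equation}
By stationarity, (\ref{min}) and (\ref{tan}) also hold for $(\xi_1,\kappa\circ T,L\circ T)$.

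\medskip
\textbf{The tangent space is determined by the remote past.}
The tail set
$$Y_i^+=\bigcup_{a\in\Lambda}\big(AY_i+b(a)\big)$$
has the same dimension as $Y_i$, and contains $\xi_1$ whenever $\xi_0\in Y_i$. Thus $\kappa\circ T\le\kappa$ almost surely. Equality holds almost surely, since both sides have the same law. Where $Y_i$ is minimal for $\xi_0$, the set $Y_i^+$ is therefore minimal for $\xi_1$. It contains $AY_i+b(\omega_0)$, which near $\xi_1$ is a manifold of dimension $\kappa$ with tangent space $AL$. So
$$L\circ T=AL\quad\text{almost surely}.$$
It follows that $L=A^n(L\circ T^{-n})$ almost surely for all $n\ge0$. The right side is $\cG_{-n}$-measurable. Taking its limit in $n$ gives a $\cT$-measurable version of $L$, and hence of $\kappa=\dim L$. We use these versions from now on.

\medskip
\textbf{Proof of (i).}
As $L$ is $\cT$-measurable,
$$Y_i'=\{x\in\Reg Y_i:\ \Tan(Y_i,x)=L\}$$
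is a tail set. Almost surely $\xi_0\in\bigcup_iY_i'$. At each sample point, $Y_i'$ is a finite union of connected $C^1$ submanifolds, whose tangent spaces are contained in $L$. The orthogonal projection onto $L^\perp$ is constant on each of them. So the projection of $Y_i'$ is a finite tail set, and its cardinality is bounded, by (O1). Listing its points in lexicographic order, and padding with $0$, gives finitely many $\cT$-measurable vectors $z$. The subspaces $z+L$, collected over all $i$, are the required $F_1,F_2,\dots$

\medskip
\textbf{Proof of (ii).}
Consider the triples $(\nu',r,c)$, with $\nu'$ a probability on $\R^m$, such that $\dim Z_c<r$ and $\nu'(Z_c)>0$. They form a Borel set. By the Jankov--von Neumann theorem (Kechris, 1995, theorem 18.1), its projection on the pairs $(\nu',r)$ is universally measurable and carries a universally measurable selection $c(\nu',r)$. Extend this selection by a constant. It agrees with a Borel map almost everywhere for the law of $(\nu,\kappa)$. We obtain a tail set $Y=Z_{c(\nu,\kappa)}$. If (ii) failed, we would have
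$$\Pb(\xi_0\in Y,\ \dim Y<\kappa)=\Eb\big[\nu(Y)\,\chi[\dim Y<\kappa]\big]>0,$$
contradicting (\ref{min}).
\epr

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Buzzi, J. (2001). Piecewise isometries have zero topological entropy. \emph{Ergodic Theory Dynam. Systems, 21}, 1371--1377.

Catsigeras, E., Guiraud, P., Meyroneinc, A., \& Ugalde, E. (2016). On the asymptotic properties of piecewise contracting maps. \emph{Dynamical Systems, 31}, 107--135. arXiv:1108.1501.

Cessac, B. (2008). A discrete time neural network model with spiking neurons. Rigorous results on the spontaneous dynamics. \emph{J. Math. Biol., 56}, 311--345. arXiv:0706.0077.

Cessac, B. (2010). A view of neural networks as dynamical systems. \emph{Internat. J. Bifur. Chaos, 20}, 1585--1629. arXiv:0901.2203.

Cessac, B., \& Vi\'eville, T. (2008). On dynamics of integrate-and-fire neural networks with conductance based synapses. \emph{Front. Comput. Neurosci., 2}, article 2. arXiv:0709.4370.

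Cover, T. M., \& Thomas, J. A. (2006). \emph{Elements of information theory} (2nd ed.). Wiley.

van den Dries, L. (1998). \emph{Tame topology and o-minimal structures}. Cambridge University Press.

van den Dries, L., \& Miller, C. (1996). Geometric categories and o-minimal structures. \emph{Duke Math. J., 84}, 497--540.

Fox, J., Kwan, M., \& Spink, H. (2021). Geometric and o-minimal Littlewood--Offord problems. arXiv:2106.04894.

Gaiv\~ao, J. P., \& Pires, B. (2024). Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444.

Gambaudo, J.-M., \& Tresser, C. (1988). On the dynamics of quasi-contractions. \emph{Bol. Soc. Brasil. Mat., 19}, 61--114.

Jain, S., \& Liverani, C. (2024). Piecewise contractions. arXiv:2404.02371.

Kechris, A. S. (1995). \emph{Classical descriptive set theory}. Springer.

Kruglikov, B., \& Rypdal, M. (2006a). A piece-wise affine contracting map with positive entropy. \emph{Discrete Contin. Dyn. Syst., 16}, 393--394. arXiv:math/0504187.

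Kruglikov, B., \& Rypdal, M. (2006b). Entropy via multiplicity. \emph{Discrete Contin. Dyn. Syst., 16}, 395--410. arXiv:math/0505019.

Lion, J.-M., \& Speissegger, P. (2004). A geometric proof of the definability of Hausdorff limits. \emph{Selecta Math., 10}, 377--390.

Mattila, P. (1982). On the structure of self-similar fractals. \emph{Ann. Acad. Sci. Fenn. Ser. A I Math., 7}, 189--195.

Mattila, P. (1995). \emph{Geometry of sets and measures in Euclidean spaces}. Cambridge University Press.

Nagumo, J., \& Sato, S. (1972). On a response characteristic of a mathematical neuron model. \emph{Kybernetik, 10}, 155--164.

Walters, P. (1982). \emph{An introduction to ergodic theory}. Springer.

\endgroup
\end{document}
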